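# Stateless Flow Control for Far-Sighted Agents: Convergence to Near Optimality in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awerbuch and Khandekar showed that a stateless flow control mechanism quickly becomes near optimal if every agent reacts greedily to current prices. A selfish agent need not behave this way: it can hold back demand, speculate, or threaten its competitors. We give a local, stateless mechanism that converges in spite of such behavior. Its rule is:

> Charge an agent when it raises its flow, refund slightly less when it lowers its flow, and compute the prices from a random sample of the traffic.

Each agent controls one path and has a fixed, private, concave utility. It learns about the moves of others only through the posted prices. It is either greedy, or fully strategic with a discounting horizon between a poly-logarithmic threshold and $H$. Utilities and side information may be arbitrarily correlated. We prove that from any feasible initial flow and in *every* Nash equilibrium, the flow stays feasible and is within $1+\epsilon$ of optimal in all but $H$ times a poly-logarithmic number of rounds. Rounds are counted in expectation, weighted by the value of the optimum. No agent is assumed to be small.

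The sampling is essential: with exact prices, the same tariff has an equilibrium in which $k$ agents waste $\Omega(kH)$ rounds. The factor $H$ is necessary for every essentially unsubsidized mechanism that lets agents keep their flow for free.

## 1 Introduction

This paper asks whether simple local regulation can lead selfish users to share a network efficiently. We study flow control, where each user sends along a fixed path and chooses only its rate.

Awerbuch and Khandekar [2] proposed a framework for this question. The network prices each link by its current load and limits how quickly rates may change. The framework is *stateless*: it needs no memory, no initialization and no numbering of rounds. If each agent raises its flow when its path is cheap and lowers it when its path is expensive, the flow is near optimal in all but poly-logarithmically many rounds.

That behavior is an assumption, and self-interest does not imply it. An agent that carries much of a link's traffic knows that its own flow drives the price, so it holds back. An agent that looks ahead can keep a rival out by threatening to flood the rival's links. An agent that does not know its competitors may wait for a price drop that never comes. The first effect alone can make the tariff of [2] lose almost all of the optimum, forever (Theorem 3(a)).

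**Far-sighted agents.** We keep the network stateless, but allow the agents unlimited memory, computation and randomness. We ask for a guarantee in every equilibrium, since a stateless network has no way to select one. This is a strong requirement, because repeated play among patient agents normally supports a wide range of inefficient outcomes [9].

Two changes to the mechanism of [2] make it attainable. First, the network charges for *changes* in flow. An agent can then make a profitable change and stop, and nobody can take the profit back. Second, the network computes prices from a *sample*. An agent with a tiny flow can then grow to a significant size before anyone is likely to notice. Together these give each agent a risk-free way to profit from inefficiency. An equilibrium must promise every agent at least that much, and the available surplus cannot finance such promises for long.

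## 2 Strategic stateless flow control framework and our results

The network has $m$ links with capacities $c(e)\in[1,C]$. There are $k$ agents, each identified with its path $p$. The *load* of link $e$ under a flow $f=(f_p)$ is $\ell(e)=\sum_{p\ni e}f_p/c(e)$. The flow is *feasible* if no load exceeds 1.

Agent $p$ has a concave, nondecreasing, 1-Lipschitz utility $u_p$ with $u_p(0)=0$. Let
$$U(f)=\sum_p u_p(f_p),\qquad U^*=\max_{f\text{ feasible}}U(f).$$
We assume $U^*\ge 1/B$ for a known $B\ge1$. The model of [2] is the case $u_p(x)=b_px$ with $b_p\in[1/B,1]$. For $\epsilon\in(0,1/100]$, put
$$\Lambda=\ln(kmCB/\epsilon),\qquad \tau=\lceil 12\Lambda^2/\epsilon^2\rceil .$$

**Strategic framework.** Round $t=0,1,\dots$ begins with a flow $f(t)$. The links post prices, the agents simultaneously choose $f(t+1)$, and agent $p$ pays a charge $\chi_p(t)$, which may be negative.

- *Information:* Nature draws the utilities, a feasible initial flow, and a sequence of private signals for each agent, from an arbitrary joint distribution. In round $t$ an agent knows its utility, and its own flows and signals so far. It also knows the prices posted so far on a fixed set of links, which contains its path and may be the whole network. It observes nothing else.
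- *Payoff:* Agent $p$ has a horizon $H_p\in[\tau,H]$ and a discount factor $\delta_p=1-1/H_p$. Its payoff is the expectation of
$$\sum_{t\ge0}\delta_p^t\Big[(1-\delta_p)\,u_p(f_p(t+1))-\chi_p(t)\Big].\tag{1}$$
Thus $u_p(x)$ is the present value of holding flow $x$ forever.
- *Behavior:* A *far-sighted* agent plays a best response to the others, among all randomized, history-dependent strategies. A *greedy* agent always makes a move that maximizes its immediate *profit*
$$\pi_p(t)=u_p(f_p(t+1))-u_p(f_p(t))-\chi_p(t).$$
The horizon of a greedy agent does not affect its play, and we set it to $H$.

An *equilibrium* is a strategy profile in which every agent is far-sighted or greedy. Every Bayes–Nash equilibrium qualifies, and the signals may act as a correlating device.

Our mechanism offers three moves per round, and only finitely many prices can be posted for a given flow. So equilibria exist whenever the utilities, the initial flow and each signal take finitely many values [8].

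Write $U(t)=U(f(t))$.

**Theorem 1.** *Under the mechanism of Fig. 2 the flow is always feasible. In every equilibrium, the total number $N$ of rounds with $U(t)<(1-20\epsilon)U^*$ satisfies*
$$\mathbb E[U^*\cdot N]\le O\!\left(H\cdot\frac{\log^4(kmCB/\epsilon)}{\epsilon^7}\right)\cdot\mathbb E[U^*].$$
*In particular, $N$ is finite almost surely. If $U^*$ is not random, then $\mathbb E[N]=O(H\Lambda^4/\epsilon^7)$.*

The mechanism does not know the utilities, their distribution, or the horizons. Theorem 1 concerns the long run, and its transient may outlast the horizon. Within the horizon we obtain a poly-logarithmic approximation.

**Theorem 2.** *Suppose the initial flow is zero and all agents have the same horizon $H\ge\tau$. Let $\delta=1-1/H$. In every equilibrium,*
$$\mathbb E\Big[(1-\delta)\sum_{t\ge 0}\delta^tU(t+1)\Big]=\Omega(\epsilon^6/\Lambda^4)\cdot\mathbb E[U^*].$$

The last theorem explains the two changes to the mechanism and the factor $H$.

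**Theorem 3.**

(a) *Suppose a link of capacity 1 charges $\mu e^{\mu(\ell-1)}$ per unit of flow in every round, as in [2], where $\mu\ge16$. There are linear benefits and an initial flow such that, for all discount factors, some Nash equilibrium has $U(t)\le 3U^*/\sqrt\mu$ for all $t$.*

(b) *Suppose the mechanism of Fig. 2 computes prices from exact loads and all prices are public. For all $k$ large enough in terms of $\epsilon$, and every common horizon $H\ge\tau$, there is an instance with $m=k+1$ and $B=C=1$ that has an equilibrium with $U(t)=0$ for $\Omega(kH)$ rounds in expectation.*

(c) *Let $\eta=10^{-3}$. There is an instance with one link and two agents of horizon $H$ with the following property. Take any mechanism that keeps the flow feasible, lets each agent keep its initial flow for free, and never has a cumulative net payout above $\eta$. Then every Nash equilibrium has $U(t)<(1-\eta)U^*$ for $\Omega(H)$ rounds in expectation.*

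Part (a) is the familiar Cournot effect. Part (c) is a discounted form of the Myerson–Satterthwaite argument [18].

### 2.1 Previous work

**Obedient agents.** Kelly, Maulloo and Tan [16] developed congestion pricing for users who take prices as given. Stateless or nearly stateless algorithms with explicit convergence times appear in [10, 2, 3, 1, 17]. All of these prescribe the agents' update rule.

**Strategic agents.** Johari and Tsitsiklis [14] proved that pure equilibria of proportional allocation achieve $3/4$ of the optimum, and that this is tight. They later showed that $3/4$ is the best possible within a class of one-shot, single-price mechanisms [15]. With independent private utilities, proportional allocation guarantees $1/2$ on one link [4]. With several resources and concave utilities, its Bayesian equilibria can be arbitrarily inefficient [6]. Mechanisms of VCG type have efficient equilibria [22, 15], but they solve a global optimization problem to determine allocations and payments. Near optimality is also known in large games, where each agent has little influence [7, 21].

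We know of no earlier local, stateless mechanism for general networks that converges to near optimality in every equilibrium among far-sighted agents with private information.

| Mechanism [citation] | Agents | Guarantee |
|---|---|---|
| stateless descent [2, 3] | prescribed rule | $1-\epsilon$ in all but polylog rounds |
| proportional [14] | one-shot, complete information | $3/4$ in every pure equilibrium |
| proportional, one link [4] | one-shot, independent utilities | $1/2$ in every equilibrium |
| VCG–Kelly, centralized [22, 15] | one-shot, complete information | optimal in some equilibrium |
| stateless [*this paper*] | far-sighted, correlated information | $1-\epsilon$ in all but $H\cdot$polylog rounds, in every equilibrium |

Fig. 1: Guarantees for bandwidth allocation. The middle rows concern a single play, and the last row is in the sense of Theorem 1.

**Sources of the techniques.** The exponential prices, the speed limit, the potential $U-\Phi$ and the notion of mileage come from [2]. So does the observation that a path which stays cheap can grow geometrically. Charging for changes of a convex function is the principle of cost-function market makers [13, 5].

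Ostrovsky [19] and Golosov, Lorenzoni and Tsyvinski [11] combine a bounded surplus with the option to stop trading, to prove asymptotic convergence in dynamic markets. Lemma 4 is a quantitative argument of that kind.

The use of noisy monitoring to disarm threats goes back to Green [12]; see also Pai, Roth and Ullman [20]. Those results need small agents. Here an agent may fill a link, and only its *deviation* has to be small.

## 3 The mechanism

The mechanism is given in Fig. 2. Let $c_p=\min_{e\in p}c(e)$. The parameters and the price function are
$$\mu=\frac{\Lambda}{\epsilon},\qquad \beta=\frac{\epsilon}{6\mu},\qquad a=\frac{\epsilon}{kB},\qquad \zeta=\frac{\beta^2}{64\Lambda},\qquad \phi(x)=e^{\mu(x-1+\epsilon)} .$$

> **In each round, call** SAMPLE, PRICE, TRADE.
>
> **Procedure SAMPLE** (run by the network at the entry of path $p$)
> 1. Draw a fresh $N_p\sim\mathrm{Poisson}\big(f_p/(\zeta c_p)\big)$.
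> 2. Report $\zeta c_pN_p$ to every link of $p$.
>
> **Procedure PRICE** (run by link $e$)
> 1. Let $r(e)=\sum_{p\ni e}\zeta c_pN_p/c(e)$.
> 2. Let $\hat\ell(e)$ be the point of $[\ell(e)-\beta,\ \ell(e)+\beta]$ nearest to $r(e)$.
> 3. Post the price $\hat y(e)=\phi(\hat\ell(e))$.
>
> **Procedure TRADE** (agent $p$ picks one move, where $\hat y(p)=\sum_{e\in p}\hat y(e)$)
> - *Up*, allowed only if $\hat y(p)\le1$: add $\beta(f_p+a)$ to $f_p$ and pay $e^{\epsilon}\hat y(p)$ per unit added.
> - *Down*: remove $\beta f_p$ from $f_p$ and receive $e^{-\epsilon}\hat y(p)$ per unit removed.
> - *Hold*: keep $f_p$ and pay nothing.

Fig. 2: The flow control mechanism.

**The SAMPLE procedure.** All links of a path receive the same sample. With independent noise at each link, an observer could average over a long path and detect very small deviations. With one sample per path, the chance of detection does not grow with the length of the path.

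**The PRICE procedure.** Step 2 rarely changes the estimate. It makes the posted price accurate with certainty, which we need because the game never ends.

**The TRADE procedure.** The step sizes form a speed limit, as in [2]. The inertia rule of [2] refers to an agent's benefit, which our network does not know. It is replaced by the gap between the buying and selling prices.

Charges are paid once, so the network keeps no accounts. If one account per agent is acceptable, each charge can instead be billed in the current and every later round, with $u_p$ read as a benefit per round. This multiplies (1) by $H_p$ and leaves the equilibria unchanged.

## 4 Analysis

**Notations.** Fix an equilibrium. Unless stated otherwise, all random variables refer to its run. We treat the agents' private coins as part of their signals.

Let $\Delta_p(t)=f_p(t+1)-f_p(t)$. The *true prices* are $y_t(e)=\phi(\ell_t(e))$ and $y_t(p)=\sum_{e\in p}y_t(e)$. Put
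$$W=\mathbb E[U^*],\qquad \kappa=\frac{\beta\zeta}{4}=\frac{\epsilon^6}{55296\,\Lambda^4}.$$
We often use $e^{\Lambda}\ge100$, $\mu\beta=\epsilon/6$, $\tau=\lceil2\Lambda/\beta\rceil$ and $\kappa\le\beta/4$.

**Definition 1.** *The* penalty *of a flow is $\Phi=\frac1\mu\sum_ec(e)\phi(\ell(e))$, so that $\partial\Phi/\partial f_p$ is the true price of $p$. The* mileage *of round $t$ is $M(t)=\sum_p|\Delta_p(t)|\,y_t(p)$.*

### 4.1 Preliminary observations

The lemmas of this subsection hold for arbitrary strategies.

**Lemma 1.** *The flow is always feasible, and $\sum_{p\ni e}|\Delta_p(t)|\le2\beta c(e)$ for all $e$ and $t$.*

*Proof.* Suppose $f(t)$ is feasible. The sum is at most $\beta(c(e)+ka)\le2\beta c(e)$. If a path through $e$ moves up, then $\hat y_t(e)\le1$, so $\hat\ell_t(e)\le1-\epsilon$. Hence $\ell_{t+1}(e)\le1-\epsilon+3\beta\le1$. Otherwise the load of $e$ does not increase. □

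In particular, flows, prices and profits are uniformly bounded.

**Lemma 2.** *Let $f'$ lie coordinatewise between $f(t)$ and $f(t+1)$, and let $y'$ be its true prices. Then*
$$\chi_p(t)\ge\Delta_p(t)\,y'(p)+\tfrac\epsilon3|\Delta_p(t)|\,y_t(p).\tag{2}$$
*Moreover,*
$$\sum_p\chi_p(t)\ge\Phi(t+1)-\Phi(t)+\tfrac\epsilon3M(t),\tag{3}$$
$$\sum_ec(e)\,|y_{t+1}(e)-y_t(e)|\le2\mu M(t).\tag{4}$$

*Proof.* Posted prices are within a factor $e^{\epsilon/6}$ of $y_t$. By Lemma 1, $y'$ is within a factor $e^{\epsilon/3}$ of $y_t$. A buyer therefore pays at least $e^{5\epsilon/6}y_t(p)\ge y'(p)+\frac\epsilon3y_t(p)$ per unit. A seller receives at most $e^{-5\epsilon/6}y_t(p)\le y'(p)-\frac\epsilon3y_t(p)$ per unit. This is (2).

Summing (2) over $p$ and averaging over the segment from $f(t)$ to $f(t+1)$ gives (3).

Since $\phi'=\mu\phi$, we have $c(e)|y_{t+1}(e)-y_t(e)|\le e^{\epsilon/3}\mu\,y_t(e)\sum_{p\ni e}|\Delta_p(t)|$. Summing over $e$ gives (4). □

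Let $\mathcal A_t$ be the event that $|r_s(e)-\ell_s(e)|\le\beta/2$ for all links $e$ and all rounds $s\in[t,t+\tau)$.

**Lemma 3.** *Given nature's draw and everything before round $t$, the event $\mathcal A_t$ has probability at least $1/2$.*

*Proof.* Condition on nature's draw and on everything before a round $s$. The estimate $r(e)$ is a sum of independent Poisson variables with weights $w_p=\zeta c_p/c(e)\le\zeta$, and its mean is $\ell(e)\le1$. For $|\lambda|\le1/\zeta$,
$$\ln\mathbb E\,e^{\lambda(r(e)-\ell(e))}=\sum_{p\ni e}\frac{f_p}{\zeta c_p}\big(e^{\lambda w_p}-1-\lambda w_p\big)\le\lambda^2\zeta .$$
Taking $\lambda=\pm\beta/(4\zeta)$ shows that $|r(e)-\ell(e)|>\beta/2$ with probability at most $2e^{-\beta^2/(16\zeta)}=2e^{-4\Lambda}$. A union bound finishes the proof, because $4m\tau\le52\cdot\Lambda^2\cdot(m/\epsilon)\cdot(1/\epsilon)\le e^{4\Lambda}$. □

### 4.2 Continuation values and exit gains

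Summation by parts turns (1) into $u_p(f_p(0))+\sum_t\delta_p^t\pi_p(t)$. Define the *continuation values*
$$V_p(t)=\mathbb E\sum_{s\ge t}\delta_p^{s-t}\pi_p(s),\qquad V(t)=\sum_pV_p(t).$$
These expectations are unconditional. We never need to describe the agents' beliefs.

**Definition 2 (Exit gains).** *Fix $t$ and $p$. Let*
$$A_p=e^{2\epsilon}\sum_{e\in p}\ \max_{t\le s<t+\tau}y_s(e),\qquad D_p=e^{-2\epsilon}y_t(p).$$
*Let $x_0=f_p(t)$ and $x_{j+1}=x_j+\beta(x_j+a)$. Let $J$ be the least index with $x_J-x_0\ge\kappa c_p$. The* selling gain *and the* growth gain *are*
$$S_p(t)=\max\big\{0,\ u_p((1-\beta)x_0)-u_p(x_0)+\beta x_0D_p\big\},$$
$$G_p(t)=\max_{0\le j\le J}\big\{u_p(x_j)-u_p(x_0)-A_p(x_j-x_0)\big\}.$$
*Write $S(t)=\sum_pS_p(t)$ and $G(t)=\sum_pG_p(t)$.*

The number $A_p$ bounds the buying price from above throughout $[t,t+\tau)$. The number $D_p$ bounds the selling price from below in round $t$. Both gains are nonnegative. Also $J\le\tau$, since $(1+\beta)^\tau\ge e^{\Lambda}$ gives $x_\tau-x_0\ge a(e^\Lambda-1)\ge C/2$.

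The growth gain is defined by future prices in the equilibrium run. The agent does not know these prices, and a deviation could change them. The next theorem, proved in Section 5, shows that the agent can secure a constant fraction of this gain anyway.

**Theorem 4 (Exit).** *For all $p$ and $t$,*
$$V_p(t)\ge\mathbb E[S_p(t)]\ge0\qquad\text{and}\qquad V_p(t)\ge\tfrac18\,\mathbb E[\mathbf 1_{\mathcal A_t}G_p(t)].$$

Continuation values and mileage are paid for out of one finite budget.

**Lemma 4 (Budget).** *For every $t_0$,*
$$\frac1H\sum_{t\ge t_0}V(t)+\frac\epsilon3\sum_{t\ge t_0}\mathbb E[M(t)]\le W+\mathbb E[\Phi(t_0)].$$

*Proof.* We have $\mathbb E[\pi_p(t)]=V_p(t)-\delta_pV_p(t+1)$. Since $V_p\ge0$ and $1-\delta_p\ge1/H$,
$$\sum_{t=t_0}^{T-1}\mathbb E[\pi_p(t)]\ge\frac1H\sum_{t=t_0}^{T-1}V_p(t)-V_p(T).$$
By (3), $\sum_p\pi_p(t)+\frac\epsilon3M(t)$ is at most the increase of $U-\Phi$ in round $t$. The total increase from $t_0$ to $T$ is at most $U^*+\Phi(t_0)$. Hence
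$$\frac1H\sum_{t=t_0}^{T-1}V(t)+\frac\epsilon3\sum_{t=t_0}^{T-1}\mathbb E[M(t)]\le W+\mathbb E[\Phi(t_0)]+V(T).$$
The sequence $V(T)$ is bounded, so $\sum_tV(t)$ converges. Thus $V(T)\to0$, and we let $T\to\infty$. □

### 4.3 Main theorems

The following theorem says that a flow far from optimal has large exit gains or is followed by large mileage. It is proved in Section 6.

**Theorem 5 (Optimality).** *In every run and for every $t$,*
$$\mu\Phi(t)\le2U^*+\frac{2S(t)}{\beta},\tag{5}$$
$$(1-18\epsilon)U^*-U(t)\le\frac{G(t)}\kappa+\frac{2S(t)}\beta+4\mu\sum_{s=t}^{t+\tau-1}M(s).\tag{6}$$

The initial penalty may be much larger than $W$. We first show that it is soon spent.

**Lemma 5.** *There is $t_0=O(H\Lambda/\epsilon)$ with $\mathbb E[\Phi(t_0)]\le W$.*

*Proof.* Write $F(t)=\mathbb E[\Phi(t)]$. Whenever $F(s)>W$, Theorem 4 and (5) give
$$V(s)\ge\tfrac\beta2\big(\mu F(s)-2W\big)\ge\tfrac{\beta\mu}{4}F(s)=\tfrac\epsilon{24}F(s).$$
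Suppose $F(t)>W$. Lemma 4 gives $\sum_{s\ge t}V(s)\le2HF(t)$. So one of the next $\lceil100H/\epsilon\rceil$ rounds has $F(s)\le\max\{W,F(t)/2\}$. Since $F(0)\le mCe^{\Lambda}\le e^{2\Lambda}W$, it suffices to repeat this step $O(\Lambda)$ times. □

*Proof of Theorem 1.* Feasibility is Lemma 1. Let $Z(t)=\max\{0,(1-18\epsilon)U^*-U(t)\}$. It is determined by nature's draw and the rounds before $t$, so Lemma 3 gives $\mathbb E[Z(t)]\le2\,\mathbb E[\mathbf 1_{\mathcal A_t}Z(t)]$. Multiply (6) by $\mathbf 1_{\mathcal A_t}$ and apply Theorem 4. Using $2/\beta\le1/\kappa$, we get
$$\mathbb E[Z(t)]\le\frac{18}\kappa V(t)+8\mu\sum_{s=t}^{t+\tau-1}\mathbb E[M(s)].\tag{7}$$

Sum over $t\ge t_0$, with $t_0$ from Lemma 5. Each $M(s)$ appears at most $\tau\le H$ times, and $8\mu\le\epsilon/\kappa$. Lemma 4 therefore gives
$$\sum_{t\ge t_0}\mathbb E[Z(t)]\le\frac{18H}{\kappa}\cdot2W .$$
Every round counted by $N$ has $Z(t)\ge2\epsilon U^*$. Hence
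$$\mathbb E[U^*N]\le\Big(t_0+\frac{18H}{\epsilon\kappa}\Big)W=O(H\Lambda^4/\epsilon^7)\,W .$$
As $U^*\ge1/B$, the number $N$ is finite almost surely. □

*Proof of Theorem 2.* Let $R=V(0)+\frac\epsilon3\sum_t\delta^t\,\mathbb E[M(t)]$. We have $U(0)=0$, and $\delta^s\ge1/e$ for $s<\tau$. So (7) at $t=0$ gives $(1-18\epsilon)W\le18R/\kappa$, and thus $R\ge\kappa W/22$.

The expected discounted welfare equals $V(0)$ plus the expected discounted charges. Since $\sum_t\delta^t(\Phi(t+1)-\Phi(t))\ge-\Phi(0)$, inequality (3) shows that it is at least $R-\Phi(0)$. Finally, $\Phi(0)\le mCe^{-99\Lambda}\le e^{-98\Lambda}W$, while $\kappa\ge e^{-11\Lambda}$. The expected discounted welfare is therefore at least $\kappa W/23$. □

## 5 Exit proof of Theorem 4

Fix $p$ and $t$. Let $n\le J$ be the least index attaining the maximum in $G_p(t)$. The function $u_p(x)-A_px$ is concave, so it strictly increases along $x_0,\dots,x_n$. If $n\ge1$, then $A_p<1$, because $u_p$ is 1-Lipschitz. This gives the following fact.

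$(\ast)$ *Let $j<n$. Suppose that in round $t+j$ agent $p$ has flow $x_j$ and faces the prices posted in the equilibrium run. Then Up is allowed and has positive profit. The profits of these $n$ moves add up to at least $G_p(t)$.*

Also, $\delta_p^j\ge(1-1/\tau)^{\tau-1}\ge1/e$ for $j<\tau$.

**Greedy agents.** All profits of a greedy agent are nonnegative, and $\pi_p(t)\ge S_p(t)$. By concavity, Down is not profitable when Up is. So the agent makes the $n$ moves in $(\ast)$, and $V_p(t)\ge\mathbb E[G_p(t)]/e$. Both claims follow.

**Far-sighted agents.** Consider a deviation that follows the equilibrium strategy before round $t$. It leaves the earlier profits unchanged. Since $\delta_p>0$, its expected discounted profit from round $t$ on is at most $V_p(t)$. We use two such deviations. Both are available because an agent knows the profit of a move when it makes it.

The first moves Down in round $t$ if this is profitable, and otherwise holds. In all later rounds it holds. It earns at least $S_p(t)$, which proves the first claim.

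The second moves Up from round $t$ for as long as this is allowed and has positive profit, and then holds forever. *None of its profits from round $t$ on is negative, whatever the other agents do.* We show that on $\mathcal A_t$ it earns $G_p(t)$ with constant probability.

*The deviation is small.* Let $d_j=x_j-f_p(t+j)$, where $f_p$ is the equilibrium flow. By the speed limit and induction, $f_p(t+j)\le x_j$. Hence the equilibrium flow falls by at most $\beta x_j\le x_{j+1}-x_j$ in round $t+j$. It follows that
$$0\le d_j\le2(x_j-x_0).$$
We have $x_{j+1}-x_0\ge(1+\beta)(x_j-x_0)$ and $x_{J-1}-x_0<\kappa c_p$. Therefore
$$d_j\le2\kappa c_p\le\frac{\beta c_p}{2}\quad(j<J),\qquad\quad\sum_{j<J}d_j\le2\kappa c_p\cdot\frac{1+\beta}\beta\le\zeta c_p .\tag{8}$$

*The coupling.* Let $\Pi_0,\Pi_1,\dots$ be independent Poisson processes of rate 1, independent of the equilibrium run. Put $N'_j=\Pi_j\big(d_j/(\zeta c_p)\big)$.

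Build the deviating run from the same draw of nature, identical to the equilibrium run before round $t$. Say that the runs are *joined* at the start of round $t+j$ if all prices posted so far agree and the deviator has moved Up in every round of $[t,t+j)$. In that case the other agents have made the same observations in both runs, so they have the same flows. The deviator has flow $x_j$.

In a joined round, give the other paths the same samples in both runs. Give $p$ its equilibrium sample plus $N'_j$. Conditioned on the past of both runs, this sum is Poisson with mean $x_j/(\zeta c_p)$ and is independent of the other samples. Once the runs are no longer joined, use fresh samples. The deviating run thus has the correct distribution.

*The deviation goes unnoticed.* Let $\mathcal Q$ be the event that $N'_j=0$ for all $j<J$. Conditioned on the *entire* equilibrium run, (8) shows that $\mathcal Q$ has probability
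$$\exp\Big(-\sum_{j<J}\frac{d_j}{\zeta c_p}\Big)\ge\frac1e .$$

Suppose $\mathcal A_t$ and $\mathcal Q$ both hold, and the runs are joined at the start of round $t+j$ with $j<n$. The estimates $r(e)$ then agree in the two runs. They are within $\beta/2$ of the equilibrium loads, and so by (8) within $\beta$ of the deviating loads. Step 2 of PRICE changes them in neither run, and the posted prices agree. By $(\ast)$ the deviator moves Up, so the runs remain joined.

By induction, the deviator makes all $n$ moves on $\mathcal A_t\cap\mathcal Q$. Its other profits are nonnegative, so
$$V_p(t)\ge\frac1e\,\mathbb E[\mathbf 1_{\mathcal A_t}\mathbf 1_{\mathcal Q}\,G_p(t)]\ge\frac1{e^2}\,\mathbb E[\mathbf 1_{\mathcal A_t}G_p(t)].$$
Since $e^2<8$, the proof is complete. □

## 6 Optimality proof of Theorem 5

Fix a run and a round $t$, and drop $t$ from the notation. Let
$$Y=\sum_ec(e)y(e)=\mu\Phi,\qquad \Gamma=\sum_pf_p\,y(p)=\sum_ec(e)\ell(e)y(e).$$
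A link with load below $1-2\epsilon$ has price at most $e^{-\Lambda}$. Such links contribute at most $mCe^{-\Lambda}\le\epsilon U^*$ to $Y$. Hence
$$\Gamma\ge(1-2\epsilon)Y-\epsilon U^*.\tag{9}$$

Concavity gives $u_p((1-\beta)f_p)\ge(1-\beta)u_p(f_p)$, so $S_p\ge\beta\big(D_pf_p-u_p(f_p)\big)$. Summing over $p$ gives $e^{-2\epsilon}\Gamma\le U^*+S/\beta$. Together with (9), this proves (5).

Now let $g$ be an optimal flow for the realized utilities. No agent needs to know $g$, because the deviations of Section 5 do not refer to it. This is why arbitrary correlations do no harm.

**Lemma 6.** *For every $p$,*
$$u_p(g_p)-u_p(f_p)\le\frac{G_p}\kappa+\frac{S_p}\beta+A_pg_p-D_pf_p+\beta\big(u_p(g_p)+a+f_p\,y(p)\big).$$

*Proof.* We omit the subscript $p$ on $u,f,g,A,D$. Note that $A\ge y(p)\ge D$.

*Case $g\ge f$.* Let $g'$ be the largest term of $x_0,x_1,\dots$ that is at most $g$, and let $h(x)=u(x)-Ax$. We claim that $h(g')-h(f)\le G_p/\kappa$. If $g'\le x_J$, this is immediate from the definition of $G_p$. Otherwise $x_J$ lies between $f$ and $g'$, and $x_J-f\ge\kappa c_p\ge\kappa(g'-f)$. The claim then follows from the concavity of $h$.

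Next, $g\le(1+\beta)g'+\beta a$. Concavity and the Lipschitz bound give
$$u(g)\le(1+\beta)u(g')+\beta a\le u(g')+\beta u(g)+\beta a.$$
Adding the two inequalities and using $A(g'-f)\le Ag-Df$ proves this case.

*Case $g\le(1-\beta)f$ and $g<f$.* The point $(1-\beta)f$ is at least a $\beta$ fraction of the way from $f$ to $g$. Concavity of $u(x)-Dx$ gives $u(g)-u(f)\le S_p/\beta+D(g-f)$.

*Case $(1-\beta)f<g<f$.* Here $u(g)-u(f)\le0\le D(g-f)+\beta Df$.

In the last two cases we finish with $Dg\le Ag$ and $D\le y(p)$. □

Since $g$ is feasible, (4) gives
$$\sum_pA_pg_p\le e^{2\epsilon}\sum_ec(e)\max_{t\le s<t+\tau}y_s(e)\le(1+3\epsilon)Y+4\mu\sum_{s=t}^{t+\tau-1}M(s).$$
By (9),
$$\sum_p\big(D_p-\beta y(p)\big)f_p\ge(1-3\epsilon)\Gamma\ge(1-5\epsilon)Y-\epsilon U^*.$$
Finally, $\beta(U^*+ka)\le2\beta U^*\le\epsilon U^*$. Summing Lemma 6 over $p$ therefore yields
$$U^*-U\le\frac G\kappa+\frac S\beta+8\epsilon Y+2\epsilon U^*+4\mu\sum_{s=t}^{t+\tau-1}M(s).$$
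By (5), $8\epsilon Y\le16\epsilon U^*+S/\beta$. This proves (6). □

## 7 Lower bound proofs of Theorem 3

We use the fact that a discounted sum $\sum_t\delta^tz_t$ of a bounded sequence is a weighted average of its partial sums.

**Part (a).** Choose $\ell$ so that the price is $y=1/(1+\sqrt\mu)$. For $\mu\ge16$ we have $1/\sqrt\mu<\ell<1$. Give agent 1 the flow $1/\sqrt\mu$, and divide the rest of $\ell$ equally among $\lceil\mu\rceil$ other agents. Set $b_p=y(1+\mu f_p)$. Then $b_1=1$, and every other benefit is at most $2/\sqrt\mu$. So $U^*=1$ and $U\le3/\sqrt\mu$.

If the others hold, agent $p$ earns $x\big(b_p-ye^{\mu(x-f_p)}\big)$ per round at flow $x$. This is concave in $x$, and its derivative vanishes at $f_p$. Hence holding forever is a Nash equilibrium. It obeys both the inertia rule and the speed limit of [2]. □

**Part (b).** Take $k\ge4\mu$. Each path consists of a private link followed by one shared link, all of capacity 1. Let $u_1(x)=x$, and $u_p\equiv0$ for $p\ge2$. All flows start at zero. The prices of the private links reveal every flow. In each round, a public signal independently says "go" with probability $q=300/(kH)$.

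The strategies are as follows.

- Agents $2,\dots,k$ hold. Agent 1 holds until the first "go". It then plays optimally against agents who hold.
- If agent 1 deviates by buying before "go", the others move Up whenever allowed, forever.
- If another agent deviates by buying, everyone else holds forever.

Welfare is zero for at least $1/q$ rounds in expectation. It remains to check that this is an equilibrium.

For a deviator $p$, let $\Theta\ge0$ be the penalty minus the penalty with $f_p$ set to zero. View each round as a move of the others followed by a move of $p$. By (2), which also holds with exact prices, the move of $p$ raises $\Theta$ by at most $\chi_p$.

*Deviations of $p\ge2$.* The others move only while $f_p=0$, so their moves never change $\Theta$. The cumulative charge of $p$ is thus always at least $\Theta\ge0$, and $p$ cannot gain.

*Deviations of agent 1.* After "go" its play is optimal by definition. Its value at that point is at least $1/12$, since it can reach flow $1/2$ within $\tau$ rounds at a unit cost below $1/2$. As $qH\le1$, waiting is worth at least
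$$\frac1{12}\cdot\frac{\delta q}{1-\delta(1-q)}\ge\frac{qH}{48}>\frac6k .$$

Suppose instead that it buys early. Let $x$ be its flow, and $x'$ the common flow of the others. The inequality $x+a\le(1+\beta)(x'+a)$ holds after its first purchase. A later purchase with $x<x'$ clearly preserves it. If $x\ge x'$ and agent 1 may buy, then the others may buy too, so the inequality is again preserved. As $x'\le1/(k-1)$, we always have $x\le2/k$.

The total flow $\lambda$ of the others never decreases and stays at most $\bar\lambda=1-\epsilon+2\beta$. Their moves therefore raise $\Theta$ by at most
$$\int_0^{\bar\lambda}\big(\phi(\lambda+2/k)-\phi(\lambda)\big)\,d\lambda\le\frac2k\,\phi(\bar\lambda+2/k)\le\frac4k$$
in total. So the cumulative charge of agent 1 is at least $-4/k$, and its cumulative profit never exceeds $6/k$. Waiting is better. □

**Part (c).** The link has capacity 1, and the utilities are linear. The benefits $b_1\in\{0.1,0.9\}$ and $b_2\in\{0.2,1\}$ are private, independent and uniform. Thus $\mathbb E[U^*]=0.775$. The initial flows are $1-\eta$ and $0$. By (3), our own mechanism meets the conditions of the theorem on this instance when $\epsilon\le\eta/2$.

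Fix a Nash equilibrium. Let $Q_i(b_1,b_2)$ be the expected discounted average flow of agent $i$, and let $L=\mathbb E[U^*-b_1Q_1-b_2Q_2]$. In each of the four profiles the benefits differ by at least $0.1$. So in each profile the agent with the larger benefit has $Q_i\ge1-40L$.

Let $R_i(b)$ be the payoff of agent $i$ given that its benefit is $b$. An agent can keep its initial flow, and it can imitate its other type. Hence
$$R_1(0.9)\ge0.9(1-\eta),\qquad R_1(0.1)\ge R_1(0.9)-0.8\cdot\frac{1+40L}2,$$
$$R_2(0.2)\ge0,\qquad R_2(1)\ge R_2(0.2)+0.8\cdot\frac{1-40L}2.$$
The expected total payoff is therefore at least $0.9(1-\eta)-16L$. It is also at most $0.775+\eta$. Thus $L\ge0.007$.

Let $N'$ count the rounds with $U(t)<(1-\eta)U^*$. Each round has weight at most $1/H$ in the discounted average, and $U^*\le1$. So $L\le\eta+\mathbb E[N']/H$, which gives $\mathbb E[N']\ge0.006H$. □
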